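# Sharp Convergence Thresholds for Successive Approximations in the Logit Mode Split/Assignment Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisk and Nguyen state that successive approximations converge for the two mode logit equilibrium model whenever a weighted row sum of cost derivatives, here called the gain, is less than 1. We show that this is false as a global statement. For Lipschitz travel costs the best constant is 1/2, already with two origin/destination pairs and affine link costs. With the number of pairs unrestricted, we determine three further constants. Averaging the demands with a fixed weight α leaves the constant at 1/2, whereas averaging the costs makes it min{1, 1/(2α)}. For the unaveraged method with mode shares bounded away from zero, the best constant is given by an explicit formula.

## Introduction

Travel forecasting models are commonly solved by assigning a demand to the network, returning the resulting costs to the demand model, and repeating. If $H(d)$ is the demand predicted after $d$ has been assigned, this is the method of successive approximations

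$$d^{k+1}=H(d^k). \tag{1}$$

In practice each new result is often averaged with the previous one. When the model has no optimization formulation, convergence has to be deduced from bounds on the sensitivity of costs to demands.

A standard model of this kind is the car/transit model of Florian [2]. Its uniqueness properties were studied by Fisk and Nguyen [3] and by Florian and Spiess [4]. In Theorem 3 of [1], Fisk and Nguyen state that $H$ is a contraction on a ball about the equilibrium if a certain weighted row sum of cost derivatives is less than 1 there. We call the supremum of this row sum over all feasible demands the *gain*, and ask how large a gain can be allowed.

Later work has approached convergence in other ways. Cantarella [5] treats flow and cost averaging with vanishing weights, under monotonicity and symmetry assumptions. Cantarella and Cascetta [6] analyze fixed weights by linearizing at an equilibrium. Bar-Gera and Boyce [7] and Boyce, O'Neill and Scherr [8] report good results with fixed weights. Recently Wang [9] found the sharp Euclidean contraction constant for logit equations whose payoffs are affine in the shares. Assigned costs are generally not affine in the demands, even when the link costs are. It is also known that a pointwise bound on the eigenvalues of a Jacobian does not exclude periodic orbits (Cima, Gasull and Mañosas [10]). To our knowledge, the admissible gain has not been determined for any fixed weight method.

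We obtain the following thresholds for Lipschitz travel costs, with $0<\alpha\le1$ and $0<p<1/2$.

| Method | Threshold | O/D pairs in the examples |
|---|---|---|
| Successive approximations | $1/2$ | two |
| The same, all predicted mode shares at least $p$ | $\Gamma(p)<1$, see (11) | unrestricted |
| Demands averaged with weight $\alpha$ | $1/2$ | unrestricted |
| Costs averaged with weight $\alpha$ | $\min\{1,1/(2\alpha)\}$ | two if $\alpha>1/2$, otherwise unrestricted |

Below the threshold, the method converges to the unique equilibrium from every interior starting point. For every $g$ above it, there is a network with affine link costs and gain less than $g$ on which the method has an attracting cycle.

Thus the constant in [1] must be halved, and no fixed averaging of demands recovers any of the loss. Averaging the costs with weight 1/2 recovers all of it.

## The Network Equilibrium Model

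There are $N$ origin/destination (O/D) pairs with total demands $D_n>0$. The auto demand vector $d$ lies in $\mathcal D=\prod_n[0,D_n]$.

The auto cost of a link is a strictly increasing, continuously differentiable function of its auto flow. Fixed bus flows are absorbed in this function. The transit cost of the link is its auto cost plus a constant penalty. Both modes use cheapest routes, and transit passengers cause no congestion.

Let $u_n(d)$ and $v_n(d)$ be the auto and transit costs of pair $n$ after a user optimal assignment of $d$. With a parameter $\beta>0$ and mode constants $\theta_n$, the logit model is

$$H_n(d)=\frac{D_n}{1+e^{-w_n(d)}},\qquad w_n(d)=\beta\,[v_n(d)-u_n(d)]-\theta_n. \tag{2}$$

An equilibrium is a fixed point of $H$. We assume throughout that $w$ is Lipschitz on $\mathcal D$. The convergence proofs use nothing else about the network, so they also cover the unequal cost weights allowed in [1].

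The examples will be *affine instances*. These have $D_n=\beta=1$, a single destination, affine link costs with positive coefficients, and nonnegative penalties.

We write $\|\cdot\|$ for the maximum norm and put

$$\ell(x)=\log\frac{x}{1-x},\qquad y_n(x)=\ell(x/D_n),\qquad \lambda_n(x)=\frac1{y_n'(x)}=\frac{x(D_n-x)}{D_n}.$$

Then (2) reads $y_n(H_n(d))=w_n(d)$. The gain is

$$\gamma=\operatorname*{ess\,sup}_{d\in\mathcal D}\ \max_n\ \lambda_n(d_n)\sum_{j=1}^N\left|\frac{\partial w_n}{\partial d_j}(d)\right|. \tag{3}$$

In the notation of [1], $\lambda_n(d_n)=D_nL_n$, so the row sum in (3) is the one in Theorem 3 of that paper. The ball in that theorem is all of $\mathcal D$ when its radius is large. At points of nondifferentiability [1] uses left derivatives. Our examples satisfy their bounds at every point, with any choice of one-sided derivatives.

The gap in [1] can be seen by differentiating (2):

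$$\frac{\partial H_n}{\partial d_j}(d)=\lambda_n(H_n(d))\,\frac{\partial w_n}{\partial d_j}(d).$$

The proof in [1] has $\lambda_n(d_n)$ in place of $\lambda_n(H_n(d))$. These agree at an equilibrium, so $\gamma<1$ does give a contraction on a sufficiently small ball. Elsewhere their ratio can be arbitrarily large.

## Sensitivity and Uniqueness Properties

A bound on the gain is a Lipschitz condition in which each O/D pair has its own metric. For $d,e$ in the interior of $\mathcal D$, define

$$\rho_n(d,e)=\inf\int\|\dot x(t)\|\;y_n'(x_n(t))\,dt,$$

where the infimum is over piecewise smooth interior paths from $d$ to $e$.

If the gradient of a Lipschitz function has 1-norm at most $c$ almost everywhere on an open cube, the function is $c$-Lipschitz there in the maximum norm. Applying this along a finely subdivided path gives

$$|w_n(d)-w_n(e)|\le\gamma\,\rho_n(d,e). \tag{4}$$

**Theorem 1.** For interior points $d$ and $e$,

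$$\rho_n(d,e)\ge|y_n(d_n)-y_n(e_n)|,\quad\text{with equality if }|d_n-e_n|=\|d-e\|. \tag{5}$$

If $D_n=1$, then also

$$\rho_n(d,e)\ge4\|d-e\|, \tag{6}$$

and, whenever $0<2q\le\min\{1,\ d_n+e_n+\|d-e\|\}$,

$$\rho_n(d,e)\ge2\ell(q)-\ell(d_n)-\ell(e_n). \tag{7}$$

**Proof.** The inequality in (5) follows from $\|\dot x\|\ge|\dot x_n|$, and the straight segment gives the case of equality. Since $\ell'\ge4$, we have (6).

For (7), take any path and let $r$ be the largest value of $x_n$ on it. Its length is at least $2\ell(r)-\ell(d_n)-\ell(e_n)$, which suffices if $r\ge q$.

If $r<q$, then $\ell'(x_n)\ge\ell'(r)$ along the path. The length is therefore at least

$$\int|\dot x_n|\,[\ell'(x_n)-\ell'(r)]\,dt+\ell'(r)\int\|\dot x\|\,dt$$

$$\ge\ 2\ell(r)-\ell(d_n)-\ell(e_n)+\ell'(r)\,[\,d_n+e_n+\|d-e\|-2r\,].$$

The last term is at least $2\ell'(r)(q-r)$. By concavity of $\ell$ on $(0,1/2]$, this is at least $2\ell(q)-2\ell(r)$. ‖

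The next result is a familiar consequence of diagonal dominance (compare [3] and Moré [11]). We record it in the form needed below.

**Theorem 2.** If $\gamma<1$, there is exactly one equilibrium $d^*$. If $d\ne d^*$ is interior and $|d_n-d_n^*|=\|d-d^*\|$, then $d_n-H_n(d)$ is nonzero and has the sign of $d_n-d_n^*$.

**Proof.** Brouwer's theorem gives an equilibrium $d^*$, and every equilibrium is interior. By (4) and (5),

$$|y_n(H_n(d))-y_n(d_n^*)|\le\gamma\,|y_n(d_n)-y_n(d_n^*)|.$$

Since $y_n$ is increasing, the sign assertion follows. In particular $H(d)\neq d$. ‖

## Solution methods

Fix a weight $0<\alpha\le1$ and an interior starting point. *Demand averaging* generates the sequence

$$d^{k+1}=(1-\alpha)d^k+\alpha H(d^k). \tag{8}$$

*Cost averaging* combines the newly assigned costs with those used in the previous iteration, and then applies the logit formula:

$$y_n(d_n^{k+1})=(1-\alpha)\,y_n(d_n^k)+\alpha\,w_n(d^k),\qquad n=1,\dots,N. \tag{9}$$

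Each method needs one assignment per iteration, and each reduces to (1) when $\alpha=1$.

For $0<p<1/2$, we say that the *shares are at least $p$* if $p\le H_n(d)/D_n\le1-p$ for all $n$ and all $d\in\mathcal D$. Define

$$Q(a,b)=\frac{\ell(b)-\ell(a)}{2\left[\ell\!\left(\frac{a+b}2\right)-\ell(a)\right]}, \tag{10}$$

$$\Gamma(p)=\inf\{Q(a,b):\ p\le a<b\le1-a\}. \tag{11}$$

Since $\ell$ is increasing, $Q>1/2$. Strict concavity gives $\Gamma(p)\le Q(p,1/2)<1$, and $Q(p,1/2)\to1/2$ as $p\to0$. For example, $\Gamma(0.1)\le Q(0.1,0.5)<0.82$ and $\Gamma(0.01)\le Q(0.01,0.35)<0.65$.

**Theorem 3.** The iterates converge to the unique equilibrium, from every interior starting point, in each of the following cases:

i) cost averaging, if $\gamma<\min\{1,1/(2\alpha)\}$;

ii) demand averaging, if $\gamma\le1/2$;

iii) demand averaging, if the shares are at least $p$ and $\gamma<\Gamma(p)$;

iv) demand averaging with variable weights $\alpha_k\in(0,1]$, if $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\gamma<1$.

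**Proof.** Let $S$ be a compact box in the interior of $\mathcal D$ which contains $H(\mathcal D)$ and the starting point. In each method the new $n$th coordinate lies between $d_n$ and $H_n(d)$, so $S$ is invariant.

In cases i)–iii), let $\Phi$ be the iteration map. The compact sets $\Phi^k(S)$ decrease to a nonempty set $\Omega$ with $\Phi(\Omega)=\Omega$. It suffices to show that $\Omega$ is a single point.

Suppose instead that it has diameter $s>0$. Choose a coordinate $n$ whose extreme values $a$ and $b$ on $\Omega$ satisfy $b-a=s$. By changing the unit of demand we may take $D_n=1$. Put $Y=\ell(b)-\ell(a)$, and choose $d,e\in\Omega$ with $\Phi_n(d)=a$ and $\Phi_n(e)=b$.

*Case i).* Let $\Delta=|\ell(d_n)-\ell(e_n)|$, so that $0\le\Delta\le Y$. Of the two points $d$ and $e$, lower the smaller $n$th coordinate to $a$ and raise the other to $b$. These two moves have total $\rho_n$-length $Y-\Delta$. The resulting points differ by $s$ in coordinate $n$ and by at most $s$ in the others, so by (5) their $\rho_n$-distance is $Y$. Hence $\rho_n(d,e)\le2Y-\Delta$. From (4) and (9),

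$$Y\le(1-\alpha)\Delta+\alpha\gamma(2Y-\Delta)\le\max\{2\alpha\gamma,\ 1-\alpha+\alpha\gamma\}\,Y<Y,$$

a contradiction.

*Cases ii) and iii).* Since $d_n\ge a$ and $e_n\le b$, equation (8) gives $H_n(d)\le a$ and $H_n(e)\ge b$. Thus

$$Y\le w_n(e)-w_n(d)\le\gamma\rho_n(d,e).$$

In case iii) it also follows that $[a,b]\subset[p,1-p]$.

Put $m=(a+b)/2$. Reflection of the $n$th coordinate about $1/2$ preserves $\rho_n$ and $Y$, so we may suppose $m\le1/2$.

Let $c$ be the center of the smallest box containing $\Omega$. Then $c_n=m$ and $\|d-c\|\le s/2$. On the segment $c+t(d-c)$, $0\le t\le1$, the $n$th coordinate is within $ts/2$ of $m$. As $\ell'$ increases with distance from $1/2$,

$$\rho_n(c,d)\le\int_0^1\frac s2\,\ell'\!\left(m-\frac{ts}2\right)dt=\ell(m)-\ell(a).$$

The same bound holds for $e$. Consequently $\gamma\ge Q(a,b)$, which contradicts either hypothesis.

*Case iv).* Put $V(d)=\|d-d^*\|$ and fix $r>0$. By Theorem 2 and compactness, there is $\delta\in(0,r/2)$ such that

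$$[d_n-H_n(d)]\,\operatorname{sign}(d_n-d_n^*)\ge\delta$$

whenever $d\in S$, $V(d)\ge r$ and $|d_n-d_n^*|\ge V(d)-\delta$.

A step moves each coordinate by at most $\alpha_k\max_nD_n$. For all large $k$, therefore, $V(d^k)\ge r$ implies $V(d^{k+1})\le V(d^k)-\delta\alpha_k$, and $V(d^k)<r$ implies $V(d^{k+1})<2r$. Since $\sum\alpha_k=\infty$, eventually $V(d^k)<2r$. As $r$ was arbitrary, $d^k\to d^*$. ‖

## Networks with prescribed costs

We now show that, apart from cases of equality, (4) is the only restriction which a bound on the gain places on $w$ at finitely many points.

**Theorem 4.** Let $D_n=1$ for all $n$, and let $g>0$. Let $d^1,\dots,d^P$ be distinct points of $(0,1)^N$, and let $w^1,\dots,w^P\in R^N$ satisfy

$$|w_n^i-w_n^j|<g\,\rho_n(d^i,d^j)\qquad\text{for all $n$ and all } i\ne j. \tag{12}$$

For every $\varepsilon>0$ there is an affine instance with $N$ O/D pairs and gain less than $g$ such that:

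i) $w(d^i)=w^i$, and $w$ is $\varepsilon$-Lipschitz near each $d^i$;

ii) $\min_iw_n^i-\varepsilon\le w_n(d)\le\max_iw_n^i+\varepsilon$ for all $n$ and all $d\in\mathcal D$.

**Proof.** a) *A smooth interpolant.* Choose $0<g_1<g_2<g$ and small disjoint closed cubes $B_i\subset(0,1)^N$ centered at the $d^i$, so that $|w_n^i-w_n^j|\le g_1\rho_n(B_i,B_j)$. We use McShane's extension [12],

$$\min_i\,[\,w_n^i+g_1\rho_n(d,B_i)\,],$$

truncated from above at $\max_iw_n^i$. This function equals $w_n^i$ on $B_i$ and is $g_1$-Lipschitz for $\rho_n$.

Compose it with the coordinatewise projection $\pi$ onto a cube $[\tau,1-\tau]^N$, $\tau>0$, containing all the $B_i$. The result is Lipschitz on $R^N$, and its gradient has 1-norm at most $g_1/\lambda_n(\pi_n(d))$ almost everywhere. This bound is uniformly continuous in $d$, and $\lambda_n(d_n)\le\lambda_n(\pi_n(d))$ on $\mathcal D$.

Convolution with a sufficiently narrow smooth probability kernel therefore gives a smooth function $W_n$ with

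$$\lambda_n(d_n)\,\|\nabla W_n(d)\|_1\le g_2\quad\text{on }\mathcal D.$$

It equals $w_n^i$ near $d^i$, and its values lie between $\min_iw_n^i$ and $\max_iw_n^i$.

b) *A minimum of separable functions.* Choose $K>0$ so that each $C_n(d)=W_n(d)-K\sum_md_m^2$ has Hessian at most $-I$ on $\mathcal D$. Take a subdivision of $[0,1]$, of mesh $\eta$, which includes all coordinates of all the $d^i$. Let $G\subset\mathcal D$ be the resulting product grid, and let $\psi$ be the piecewise linear interpolant of $Kx^2$ on the subdivision. For $r\in G$ put

$$\varphi_{nr}(d)=\sum_m\psi(d_m)+C_n(r)+\nabla C_n(r)\cdot(d-r),\qquad w_n=\min_{r\in G}\varphi_{nr}. \tag{13}$$

The tangent plane at $r$ exceeds $C_n(d)$ by an amount between $\frac12\|d-r\|_2^2$ and a fixed multiple of $\|d-r\|_2^2$. Hence $w_n=W_n$ on $G$, and every minimizing $r$ in (13) is within $O(\eta)$ of $d$.

The one-sided slopes of $\psi$ at $x$ are $2Kx+O(\eta)$. It follows that $w_n$ and all its one-sided partial derivatives are uniformly within $O(\eta)$ of those of $W_n$. For small $\eta$, the map $w$ satisfies the gain bound and properties i) and ii).

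c) *The road network.* Since $\psi$ is convex, there is $R>0$ such that every function $\varphi_{nr}(d)+R\sum_md_m$ is a constant plus a sum of terms

$$a\,(d_m-b)_+,\qquad a>0,\quad 0\le b<1, \tag{14}$$

with at least one term for each $m$.

Join origin $m$ to a common hub by its own *corridor*. Join the hub to the destination by one link of cost $1+Rf$, where $f$ denotes flow.

Corridor $m$ consists of sections in series, one for each term (14) in the variable $d_m$ of each $\varphi_{nr}$. The section for a term consists of the following parallel roads:

- $3|G|$ roads of type A, each of cost $1+18a|G|f$;
- one road of type B, of cost $1+6a(b+f)$.

Each road is a chain of three identical links.

When flow $d_m$ is in user equilibrium on such a section, the B road carries $(d_m-b)_+/2$ and the A roads share the remainder equally. The middle link of the B road then costs a constant plus $a(d_m-b)_+$. The middle link of any A road costs one third of the equilibrium cost of the section.

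d) *The transit lines.* For each $n$ and each $r\in G$, form a line from origin $n$ to the destination. It passes through the middle links of

- three A roads in every section of corridor $n$, different lines using different roads;
- the B roads belonging to the terms of $\varphi_{nr}$.

Join the origin, these links and the destination consecutively by new connecting links of cost $Z+f$. Take $Z$ larger than the cost of every route without connectors, at every feasible flow. No auto then uses a connector, so the flows in c) are unchanged.

The auto cost $u_n$ is the cost of corridor $n$ plus $1+R\sum_md_m$. Line $(n,r)$ costs a constant, plus the cost of corridor $n$, plus the terms (14) of $\varphi_{nr}$. Its cost is therefore $u_n(d)+\varphi_{nr}(d)$ plus a constant. Nonnegative penalties on the first connectors make these constants equal to a common value $\theta_n$. The other links of the lines have zero penalty.

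Give every link that is on no line a penalty exceeding the largest cost of any line. Two lines meet only at their endpoints, so a cheapest transit route from origin $n$ is one of its own lines. Hence $v_n-u_n-\theta_n=\min_r\varphi_{nr}=w_n$ on all of $\mathcal D$. ‖

## Applications to the solution methods

By an *attracting cycle* we mean a periodic orbit, of period at least two, which attracts all sufficiently close starting points.

To produce one, it is enough to list its points, compute from (8) or (9) the values of $w$ which carry each point to the next, and verify (12). Indeed, take $\varepsilon\le1$ in Theorem 4. Since $\ell^{-1}$ is $\frac14$-Lipschitz, the iteration then has Lipschitz constant at most $1-\alpha+\alpha/4<1$ near each listed point. This holds in the variables $d_n$ for (8), and in the variables $\ell(d_n)$ for (9).

### a) A numerical counterexample

For method (1), consider the cycle

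$$d^1=(0.50,\,0.30)\ \to\ d^2=(0.05,\,0.70)\ \to\ d^3=(0.01,\,0.30)\ \to\ d^1,$$

so that $w_n^i=\ell(d_n^{i+1})$. The quantities in (12) are bounded as follows.

| $i,j$ | $\lvert w_1^i-w_1^j\rvert\le$ | $\rho_1\ge$ | $\lvert w_2^i-w_2^j\rvert\le$ | $\rho_2\ge$ |
|---|---|---|---|---|
| 1, 2 | 1.651 | 2.944 | 1.695 | 1.80 |
| 1, 3 | 2.945 | 4.595 | 1.695 | 1.96 |
| 2, 3 | 4.596 | 5.122 | 0 | 1.60 |

The first two bounds on $\rho_1$ come from (5), and the third from (7) with $q=0.23$. The bounds on $\rho_2$ come from (6).

Thus (12) holds with $g=0.95$. The resulting network satisfies the hypothesis of Theorem 3 of [1] on all of $\mathcal D$. Since $H$ has a cycle, it is not a contraction in any metric.

### b) Cost averaging

The following theorem includes method (1) as the case $\alpha=1$.

**Theorem 5.** Let $0<\alpha\le1$ and $g>\min\{1,1/(2\alpha)\}$. There is an affine instance with gain less than $g$ on which cost averaging has an attracting cycle. If $\alpha>1/2$, it can be chosen with two O/D pairs and a unique equilibrium.

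**Proof.** First let $\alpha>1/2$. We may assume $g<1$, so that uniqueness follows from Theorem 2. Choose $g_0$ with $1/(2\alpha)<g_0<g$, and put $\kappa=1-\alpha+\alpha g_0\in(0,1)$. Fix $P\ge2$ so large that

$$\mu=\left(1+g_0-\frac1\alpha\right)(1-\kappa^{P-1})-(1-g_0)>0.$$

This is possible because $\mu\to2g_0-1/\alpha$ as $P\to\infty$.

Let $M$ be large and put $z_t=M(1-\kappa^t)$. With superscripts taken modulo $P$, define the cycle by

$$\ell(d_1^t)=-z_t\quad(0\le t\le P-1),\qquad \ell(d_2^t)=\tfrac18\kappa^{t-1}\quad(1\le t\le P).$$

The auto demand of pair 1 falls for $P-1$ steps and then returns to $1/2$. Pair 2 keeps the points apart: their mutual distances are at least some $\sigma\in(0,1)$ which does not depend on $M$.

For pair 1, equation (9) requires

$$w_1^t=-(1-g_0)M-g_0z_t\quad(0\le t\le P-2),\qquad w_1^{P-1}=\left(\frac1\alpha-1\right)z_{P-1}.$$

For two indices at most $P-2$, condition (12) follows from (5). For the remaining comparisons we have

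$$0<w_1^{P-1}-w_1^t=g_0(z_t+z_{P-1})-\mu M,$$

while (7) gives

$$\rho_1(d^t,d^{P-1})\ge z_t+z_{P-1}+2\ell(\sigma/2).$$

Hence (12) holds for pair 1 once $\mu M>-2g_0\ell(\sigma/2)$.

For pair 2, equation (9) requires $w_2^t=g_0\ell(d_2^t)$ when $1\le t\le P-1$. Comparisons among these indices again follow from (5). All the values $w_2^t$, including $w_2^0$, lie in $(0,1/4)$. For large $M$ we have $d_1^t\le1/4$ whenever $t\neq0$. Then (6) gives $\rho_2(d^0,d^t)\ge1$, which completes the verification of (12).

Now let $\alpha\le1/2$, so that $g>1$. Take $N=P\ge3$, $\omega=e^{2\pi i/P}$ and $\delta>0$, and put

$$\ell(d_n^t)=\delta\operatorname{Re}\omega^{t+n}.$$

Equation (9) requires $w_n^t=\delta\operatorname{Re}(\zeta\omega^{t+n})$, where $\zeta=1+(\omega-1)/\alpha$.

For $t\ne t'$ modulo $P$, write $A=\delta|\omega^t-\omega^{t'}|$. Then $|w_n^t-w_n^{t'}|\le|\zeta|A$ for every $n$. In some coordinate the logits of $d^t$ and $d^{t'}$ differ by at least $A\cos(\pi/P)$. By (6), for every $n$,

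$$\rho_n(d^t,d^{t'})\ge\frac{4A\cos(\pi/P)}{\ell'(\ell^{-1}(\delta))}.$$

As $P\to\infty$ and $\delta\to0$, both $|\zeta|$ and the coefficient of $A$ on the right tend to 1. Thus (12) holds for large $P$ and small $\delta$. ‖

For gains below 1, two O/D pairs are the fewest possible in Theorem 5. With one pair, (4) and (5) make (9) a contraction in the variable $y_1$.

### c) Demand averaging and bounded shares

**Theorem 6.** i) For every $0<\alpha\le1$ and $g>1/2$, there is an affine instance with gain less than $g$ on which demand averaging has an attracting cycle.

ii) For every $0<p<1/2$ and $g>\Gamma(p)$, there is an affine instance with gain less than $g$ and shares at least $p$ on which method (1) has an attracting cycle.

In both cases the instance can be chosen with a unique equilibrium. Its number of O/D pairs depends on the parameters.

**Proof.** We may again assume $g<1$, which gives uniqueness. In case ii) put $\alpha=1$.

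We first choose $0<a<b\le1-a$ and $0<g_0<g$. Writing $m=(a+b)/2$ and $h=a+(b-a)/\alpha$, we require that $h<1$ and

$$\mu=2g_0[\ell(m)-\ell(a)]-[\ell(h)-\ell(a)]>0. \tag{15}$$

In case i), take $g_0>1/2$, $b=\alpha/2$ and $a$ sufficiently small. Then $h\le1/2$, and $\mu\to\infty$ as $a\to0$. In case ii), $h=b$ and (15) says that $Q(a,b)<g_0$. Such a choice exists by (11), and by continuity we may also require $p<a<b<1-p$.

Define a scalar sequence by $\xi_0=b$ and

$$\ell(h_j)=\ell(a)+g_0[\ell(\xi_j)-\ell(a)],\qquad \xi_{j+1}=(1-\alpha)\xi_j+\alpha h_j. \tag{16}$$

Since $a<h_j<\xi_j$, the sequence $\xi_j$ decreases strictly. Its limit is $a$, the only fixed point of (16).

Keep $\xi_0,\dots,\xi_{P-1}$ and $h_0,\dots,h_{P-2}$, and close the sequence by redefining

$$h_{P-1}=\frac{b-(1-\alpha)\xi_{P-1}}\alpha\in[b,h].$$

Take $N=P$ O/D pairs, which run through this sequence in different phases:

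$$d_n^t=\xi_{t+n},\qquad w_n^t=\ell(h_{t+n})\qquad(\text{indices modulo }P).$$

This is a cycle of (8). Two of its points with phase difference $k\in\{1,\dots,P-1\}$ differ by $b-\xi_k$ in one coordinate and by $b-\xi_{P-k}$ in another. Their distance is therefore at least

$$s_P=b-\xi_{\lceil P/2\rceil},$$

and $s_P\to b-a$ as $P\to\infty$.

To verify (12), consider two points whose $n$th coordinates are $\xi_i$ and $\xi_j$, with $i<j$. If $j<P-1$, the condition follows from (16) and (5). If $j=P-1$, then (15) and (16) give

$$0<\ell(h_{P-1})-\ell(h_i)\le g_0\,[\,2\ell(m)-\ell(a)-\ell(\xi_i)\,]-\mu.$$

By (7) with $q=a+s_P/2\le m$, the $\rho_n$-distance between the two points is at least

$$2\ell(a+s_P/2)-\ell(\xi_{P-1})-\ell(\xi_i).$$

This differs from the preceding bracket by a quantity which is independent of $i$ and tends to zero as $P\to\infty$. Since $\mu>0$, condition (12) holds for large $P$.

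In case ii), all prescribed values lie in $[\ell(a),\ell(b)]$. For small $\varepsilon$, Theorem 4 ii) makes the shares at least $p$ on all of $\mathcal D$. ‖

Theorems 3, 5 and 6 together establish the four thresholds listed in the Introduction.

## Discussion

At an equilibrium where $w$ is differentiable, methods (8) and (9) have the same Jacobian, $(1-\alpha)I+\alpha H'(d^*)$. A local analysis of the kind in [6] therefore cannot separate them, although their global thresholds differ by a factor of up to two.

Under the condition $\gamma<1$ proposed by Fisk and Nguyen, cost averaging with weight 1/2 always converges, and no larger weight has this property. Demand averaging has it for vanishing weights but for no fixed weight. The constant 1 cannot be increased even for uniqueness. For any $g>1$, Theorem 4 with $N=1$, two points, and $w^i=\ell(d^i)$ gives an instance with gain less than $g$ and at least two equilibria.

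The failure of successive approximations does not depend on extreme mode shares, since $\Gamma(p)<1$ for every $p<1/2$. The examples are nevertheless worst cases, with many circuitous transit lines, and they say nothing about how often cycles occur in real networks.

We have not determined the threshold for a fixed number $N\ge2$ of O/D pairs when demands are averaged with $\alpha<1$, or when shares are bounded. Our results do not concern Florian's algorithm, which is treated under a different hypothesis in Theorem 4 of [1].
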